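# Optimal Coupling in the Discrete-time Blended Dynamics Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** By the discrete-time blended dynamics theorem, heterogeneous agents follow the average of their dynamics when enough coupling steps separate two node updates. We find the exact worst-case error for a given number $K-1$ of steps, optimized over all deterministic coupling protocols with unlimited memory and message size. The node dynamics are time-varying and $L$-Lipschitz with $L\ge1$, have arbitrary state dimension, and are evaluated once per update. Their average contracts by a factor $r\in(0,1)$, and their mismatch is at most $h$. The minimax root-mean-square tracking error is
$$\frac{\beta h\sqrt{L^2-2r+1}}{(1-r)-\beta(L^2-r)}$$
if the denominator is positive, and infinite otherwise. We prove this, and identify $\beta$, in three settings. Over directed networks with second singular value at most $\sigma$, we have $\beta=\sigma^{K-1}$, so plain multi-step coupling cannot be improved by even one step. Over reversible networks with bounded condition number, Chebyshev coupling is optimal. On each vertex-transitive graph with doubly stochastic weights, the fastest linear averaging matrix is optimal.

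## 1 Introduction

A distributed algorithm is easier to design when the behavior of the network can be read from one small system. The blended dynamics approach supplies such a system. Under strong diffusive coupling, continuous-time agents follow the average of their vector fields, provided that this average is stable (Kim et al., 2016; Panteley and Loría, 2017; Lee and Shim, 2020). The agents themselves may be unstable.

Kim, Lee, Lee, and Shim (2022) carried the approach to discrete time. Following Wang et al. (2019), they replace the high gain by *multi-step coupling*, in which each node update is followed by $K-1$ rounds of averaging with a weight matrix $W=[w_{ij}]$:
$$y_i[t+1]=f_i(t,x_i[t]),\qquad x[t+1]=W^{K-1}y[t+1].\tag{1}$$
For row-stochastic $W$ with stationary vector $q$, the blended dynamics is
$$s[t+1]=\sum_{i=1}^N q_if_i(t,s[t])=:f_s(t,s[t]).\tag{2}$$
They prove that, if (2) is contractive, every accuracy is reached for sufficiently large $K$. This leaves two questions. How large must $K$ be? Could another use of the same rounds, with memory, longer messages, or nonlinear processing, do better?

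Existing results do not settle these questions. Heo et al. (2026) use one coupling step per update, but they scale the node dynamics down and follow a continuous-time system on a rescaled time axis. Khan and Jadbabaie (2011) study how much instability a given family of linear estimators can track. Van Scoy and Lessard (2019) give an explicit number of rounds per gradient evaluation when every node update is a contraction. Lower bounds for averaging are known for smooth memoryless iterations (Olshevsky and Tsitsiklis, 2010) and for linear iterations with memory (Yi et al., 2021). The closest converse results concern optimization by algorithms that obey a linear-span rule. Chebyshev gossip is optimal there up to constant factors on undirected graphs (Scaman et al., 2017), and repeated gossip is optimal up to logarithmic factors on directed graphs (Liang et al., 2023).

In this paper we answer both questions exactly, in the worst case over time-varying Lipschitz node dynamics of arbitrary dimension. We first derive a closed-form error bound for linear coupling, which does not involve the network size. We then show that no deterministic protocol beats this bound if the network has a geometric property that we call *blindness*. Finally, we establish this property for all vertex-transitive graphs, and for suitable networks with prescribed spectral bounds.

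Several tools are borrowed. Hiding a hard instance by a random embedding is common in oracle complexity (e.g., Carmon et al., 2020). The duality argument of Section 3.1 is modeled on Lovász (1979). The chain of Section 3.2 is a finite version of an autoregressive logistic process (Arnold and Robertson, 1989). Section 3.3 combines the persymmetric Jacobi matrices of de Boor and Golub (1978) with the link between Chebyshev polynomials and graph distance (Chung et al., 1994).

### 1.1 Notation and useful facts

We write $\mathbf 1$ for the all-ones vector, $\|\cdot\|$ for the Euclidean norm and its induced norm, and $T_k$ for the Chebyshev polynomial of degree $k$. The nuclear norm $\|\cdot\|_*$ is dual to the induced norm. For $0<\vartheta<1$,
$$(a_1+a_2)^2\le \frac{a_1^2}{\vartheta}+\frac{a_2^2}{1-\vartheta}.\tag{3}$$

Let $q$ be a positive probability vector, and let $x$ stack $x_1,\dots,x_N\in\mathbb R^n$. We put
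$$\|x\|_q^2=\sum_iq_i\|x_i\|^2,\qquad \bar x=\sum_iq_ix_i,\qquad \tilde x=x-\mathbf 1\otimes\bar x,$$
so that $\|x\|_q^2=\|\bar x\|^2+\|\tilde x\|_q^2$. An $N\times N$ matrix $P$ acts on $x$ as $P\otimes I_n$. Its induced norm $\|P\|_q$ does not depend on $n$.

For a row-stochastic $W$ with $q^\top W=q^\top$, the second singular value is $\sigma(W)=\|W-\mathbf 1q^\top\|_q$. We call $W$ *reversible* if $q_iw_{ij}=q_jw_{ji}$. Its eigenvalues $1\ge\lambda_2\ge\dots\ge\lambda_N$ are then real, and its condition number is $\chi(W)=(1-\lambda_N)/(1-\lambda_2)$.

A *network* is a row-stochastic $W$ with positive diagonal and a strongly connected graph, where agent $i$ hears agent $j$ if $w_{ij}>0$. Every network has $\sigma(W)<1$ (Wang et al., 2019, Lemma 1). Conversely, $\sigma(W)<1$ gives $W^k\to\mathbf 1q^\top$, and hence strong connectivity.

## 2 Sharp Discrete-time Blended Dynamics Theorem

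Fix $K\ge2$ and a network $W$. In $K-1$ rounds, agent $i$ can receive information only from
$$\mathcal B_i=\{j:(W^{K-1})_{ij}>0\}.$$
We keep the node update of (1) and allow an arbitrary coupling:
$$\begin{aligned}y_i[t+1]&=f_i(t,x_i[t])\in\mathbb R^n,\\ x_i[t+1]&=\psi_{i,t+1}\big((y_j[t+1])_{j\in\mathcal B_i};\,x[0],y[1],\dots,y[t]\big).\end{aligned}\tag{4}$$
A *protocol* is a family of Borel maps $\psi_{i,t}$. It may depend on $W$, $K$, $n$, and the constants below, but not on the functions $f_i$. Note that (4) gives each agent the past of the entire network for free. Any deterministic message-passing scheme that uses $K-1$ rounds per update is therefore covered.

Fix constants $L\ge1$, $r\in(0,1)$, and $h>0$.

**Assumption 1.** Each $f_i(t,\cdot)$ is $L$-Lipschitz, and $\sup_t\|f_i(t,0)\|<\infty$.

**Assumption 2.** Each $f_s(t,\cdot)$ is $r$-Lipschitz.

**Assumption 3.** The mismatch $\delta_i[t]=f_i(t,s[t])-f_s(t,s[t])$ satisfies $\limsup_{t\to\infty}\|\delta[t]\|_q\le h$.

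Solutions of (2) are bounded and converge to each other. Hence the choice of $s$ never matters below, and Assumption 3 merely names a finite quantity.

**Remark 1.** Kim et al. (2022) allow a general positive eigenvector $Wp=p$ with $q^\top p=1$, and contraction in a norm $\|H\cdot\|$. The substitution $x_i\mapsto Hx_i/p_i$ reduces their setting to ours. The weights become $w_{ij}p_j/p_i$, the stationary vector becomes $(p_iq_i)_i$, and $L$ is measured in the new coordinates. Our $r$ is their $\sqrt\gamma$.

The *minimax error* of the network is
$$\mathcal E(W)=\sup_n\ \inf_{\psi}\ \sup_{f,\,x[0]}\ \limsup_{t\to\infty}\|x[t]-\mathbf 1\otimes s[t]\|_q,$$
where $f$ ranges over the node dynamics satisfying Assumptions 1–3. Define
$$\Lambda=\frac{L^2-r}{1-r}\ge1,\qquad \Gamma=\frac{\sqrt{L^2-2r+1}}{1-r},\qquad E(\beta)=\begin{cases}\dfrac{\beta\,\Gamma h}{1-\beta\Lambda},&\beta\Lambda<1,\\[2mm] \infty,&\beta\Lambda\ge1.\end{cases}$$

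**Theorem 1.** *Let $P\in\mathbb R^{N\times N}$ satisfy $P\mathbf 1=\mathbf 1$, $q^\top P=q^\top$, and $\|P-\mathbf 1q^\top\|_q\le\beta<1/\Lambda$. Under Assumptions 1–3, for every $n$ and all initial conditions, the coupling $x[t]=Py[t]$ gives*
$$\limsup_{t\to\infty}\|x[t]-\mathbf 1\otimes s[t]\|_q\le E(\beta).$$

We call $P$ *local* if $P_{ij}=0$ for $j\notin\mathcal B_i$. For local $P$ this coupling is a protocol. The converse rests on the following property.

**Definition 1.** A network is *$\beta$-blind* if there are unit vectors $v_i,g_i$ in some $\mathbb R^m$ such that
$$\sum_iq_iv_i=\sum_iq_ig_i=0,\qquad g_i^\top v_j=\beta\quad\text{for all }i\text{ and all }j\in\mathcal B_i.$$

**Theorem 2.** *Let $W$ be $\beta$-blind with $0<\beta<1$, and let $0<\epsilon<E(\beta)$. There is a dimension $n$ with the following property. For every protocol and every $x[0]$, some time-varying affine node dynamics satisfy Assumptions 1–3 and give*
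$$\liminf_{t\to\infty}\ \min_i\|x_i[t]-s[t]\|\ge\epsilon .$$
*If $\beta\Lambda>1$, then $n$ can be chosen independently of $\epsilon$, and the dynamics can be chosen with $\delta[t]\to0$.*

Thus, beyond the threshold $\beta\Lambda=1$, every agent can be kept arbitrarily far from $s$, even though the mismatch vanishes. In Section 3 we make the two theorems meet.

**Theorem 3.** *Let $K\ge2$, $\sigma\in(0,1)$, and $\chi>1$.*

*(a) If $W$ is a doubly stochastic network with a vertex-transitive graph, then $\mathcal E(W)=E(\beta^\star)$, where*
$$\beta^\star=\min\Big\{\big\|P-\tfrac1N\mathbf 1\mathbf 1^\top\big\|:\ P\text{ local},\ P\mathbf 1=P^\top\mathbf 1=\mathbf 1\Big\}.$$

*(b) The supremum of $\mathcal E(W)$ over networks with $\sigma(W)\le\sigma$ is $E(\sigma^{K-1})$. The coupling (1) meets this bound on each of them. The supremum is unchanged if $W$ must be doubly stochastic.*

*(c) The supremum of $\mathcal E(W)$ over reversible networks with $\chi(W)\le\chi$ is $E\big(1/T_{K-1}(\frac{\chi+1}{\chi-1})\big)$. The Chebyshev coupling (7) meets this bound on each of them. The supremum is unchanged if $W$ must be symmetric.*

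**Remark 2.** The lower bound applies to every single agent. The upper bound concerns the weighted root mean square, and yields the bound $E(\beta)/\sqrt{q_i}$ for agent $i$.

We next explain where $E$ comes from; the full proofs are in the Appendix. The upper bound uses one inequality, which limits how far disagreement can move the mean.

**Lemma 1.** *Under Assumptions 1 and 2, let $z_i=f_i(t,s+e_i)-f_i(t,s)$ for arbitrary $s,e_i\in\mathbb R^n$. Then*
$$\|\bar z\|^2\le r\|e\|_q^2+\Lambda\|\tilde e\|_q^2 .$$

For the coupling (1), two scalar agents already attain $E$. Put
$$b=\sqrt{L^2-r^2},\qquad A=\begin{bmatrix}r&b\\ b&-r\end{bmatrix},\qquad D=\begin{bmatrix}1&0\\0&\beta\end{bmatrix},\tag{5}$$
so that $\|A\|=L$. Take $q=\frac1{2L}(L+r,\,L-r)^\top$, $W=\sigma I+(1-\sigma)\mathbf 1q^\top$, and $\beta=\sigma^{K-1}$. With $v=(\sqrt{q_2/q_1},-\sqrt{q_1/q_2})^\top$, let $f_1(x)=Lx+hv_1$ and $f_2(x)=-Lx+hv_2$. Then $f_s(s)=rs$, and the coordinates $c$ of $x$ in the basis $(\mathbf 1,v)$ obey
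$$c[t+1]=D\big(Ac[t]+(0,h)^\top\big).\tag{6}$$
The characteristic polynomial of $DA$ is $\lambda^2-r(1-\beta)\lambda-\beta L^2$. So (6) is asymptotically stable exactly when $\beta\Lambda<1$, and its equilibrium then has norm $E(\beta)$.

These two agents could of course average exactly in one round. Blindness rules out such shortcuts. Suppose that $y_j=s+v_j$. Everything agent $i$ hears is then displaced by the same amount $\beta$ along $g_i$. If the vectors are rotated at random and $s$ is unknown, the agent cannot tell this displacement from a change of $s$. Its error inherits the displacement, and the next node update amplifies it as in (6).

Solving $E(\beta)\le\epsilon$ in Theorem 3 gives the exact number of steps.

**Corollary 1.** *Let $K\ge2$ and $\epsilon>0$. Then $\mathcal E(W)\le\epsilon$ for every network with $\sigma(W)\le\sigma$ if and only if*
$$K-1\ge\frac{\log(\Lambda+\Gamma h/\epsilon)}{\log(1/\sigma)} .$$
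*Likewise, $\mathcal E(W)\le\epsilon$ for every reversible network with $\chi(W)\le\chi$ if and only if*
$$K-1\ge\frac{\operatorname{arcosh}(\Lambda+\Gamma h/\epsilon)}{\operatorname{arcosh}\frac{\chi+1}{\chi-1}} .$$

**Remark 3.** For symmetric $W$ and $H=I$, the stability step in the proof of Kim et al. (2022) requires $\sigma(W)^{-(K-1)}>2L^2/(r(1-r))$. The sharp threshold is $\Lambda$. In particular, the quadratic dependence on $L$ is unavoidable.

## 3 Worst-case Network Synthesis with Examples

We prove the three parts of Theorem 3 in turn. In each case we name a local matrix for Theorem 1 and a blind network for Theorem 2.

### 3.1 Vertex-transitive Graphs with Fastest Linear Coupling

Here $q=\mathbf 1/N$. The number $\beta^\star$ is the value of the fastest averaging problem of Xiao and Boyd (2004), posed on the $(K-1)$-hop graph. Since $W^{K-1}$ is feasible, $\beta^\star<1$. Theorem 1, applied to a minimizer, gives $\mathcal E(W)\le E(\beta^\star)$. If $\beta^\star>0$, the reverse inequality follows from Theorem 2 and the next lemma. This proves part (a).

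**Lemma 2.** *A doubly stochastic network with a vertex-transitive graph and $\beta^\star>0$ is $\beta^\star$-blind.*

As an example, take an undirected ring of $N=2K$ agents. Each agent misses only its antipode $i'$. The uniform average over $\mathcal B_i$ satisfies Theorem 1 with $\beta=1/(N-1)$. The ring is also $1/(N-1)$-blind: let the $v_j$ be the vertices of a centered regular simplex, and let $g_i=-v_{i'}$. Hence
$$\mathcal E(W)=\frac{\Gamma h}{N-1-\Lambda}\qquad\text{if }N-1>\Lambda,$$
and $\mathcal E(W)=\infty$ otherwise.

For $L=3$ and $r=1/2$ we have $\Lambda=17$ and $\Gamma=6$. With 20 agents and 9 rounds, the minimax error is exactly $3h$. With 18 agents and 8 rounds it is infinite. In both cases one more round makes it zero.

### 3.2 Directed Networks with Multi-step Coupling

Since $W^{K-1}-\mathbf 1q^\top=(W-\mathbf 1q^\top)^{K-1}$, Theorem 1 applies to (1) with $\beta=\sigma^{K-1}$.

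For the converse, we start from a small matrix in which two states are $K$ steps apart. A *chain with end mass $\mu$* is a row-stochastic matrix $M$ on $\{0,\dots,K\}$ with a positive stationary vector $\pi$ such that
$$M_{kl}=0\quad\text{for }l<k-1,\qquad \pi_0=\pi_K=\mu.$$

**Lemma 3.** *For each $\sigma_0\in(0,1)$ there is a chain with $\sigma(M)\le\sigma_0$ and $\mu/(1-\mu)=\sigma_0^{K-1}$.*

In a chain, only the last state is guaranteed to miss information. A product of many copies, restricted to its typical states, spreads this ignorance over all agents.

**Lemma 4.** *Let $M$ be a chain with end mass $\mu$ and $\sigma(M)\le\sigma_0<1$. For every rational $\nu\in(0,\mu)$ and every $\eta\in(0,1-\sigma_0)$, there is a doubly stochastic network $W$ that is $\frac{\nu}{1-\nu}$-blind and has $\sigma(W)\le\sigma_0+\eta$. If $M$ is reversible with nonnegative eigenvalues, then $W$ can be taken symmetric with all eigenvalues at least $-\eta$.*

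Take any rational $\beta\in(0,\sigma^{K-1})$, and choose $\sigma_0<\sigma$ with $\sigma_0^{K-1}>\beta$. Lemmas 3 and 4, with $\nu=\beta/(1+\beta)$, give a doubly stochastic $\beta$-blind network with $\sigma(W)\le\sigma$. By Theorem 2, $\mathcal E(W)\ge E(\beta)$. The function $E$ is continuous from the left as a map into $[0,\infty]$, so letting $\beta\uparrow\sigma^{K-1}$ proves part (b).

### 3.3 Reversible Networks with Chebyshev Coupling

For reversible $W$ with $\chi(W)\le\chi$, consider the Chebyshev acceleration used by Scaman et al. (2017):
$$P=\frac{1}{T_{K-1}\big(\frac{\chi+1}{\chi-1}\big)}\,T_{K-1}\Big(\frac{\chi+1}{\chi-1}I-\frac{2(I-W)}{(\chi-1)(1-\lambda_2)}\Big).\tag{7}$$
This is a polynomial of degree $K-1$ in $W$, so it is local. The matrix inside $T_{K-1}$ is self-adjoint for $\|\cdot\|_q$, and its eigenvalues on the mean-zero subspace lie in $[-1,1]$. Hence Theorem 1 applies with $\beta_\chi=1/T_{K-1}(\frac{\chi+1}{\chi-1})$.

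**Lemma 5.** *For each $\sigma_0\in(0,1)$ there is a reversible chain with nonnegative eigenvalues, $\sigma(M)=\sigma_0$, and $\mu/(1-\mu)=1/T_{K-1}(2/\sigma_0-1)$.*

At $\sigma_0=1-1/\chi$ we have $2/\sigma_0-1=\frac{\chi+1}{\chi-1}$. So, for rational $\beta\in(0,\beta_\chi)$, we can choose $\sigma_0<1-1/\chi$ with $1/T_{K-1}(2/\sigma_0-1)>\beta$. For small $\eta$, Lemmas 4 and 5 give a symmetric $\beta$-blind network with
$$\chi(W)\le\frac{1+\eta}{1-\sigma_0-\eta}\le\chi .$$
Applying Theorem 2 and letting $\beta\uparrow\beta_\chi$ proves part (c).

## 4 Conclusion

We have computed the minimax tracking error of the discrete-time blended dynamics theorem for two spectral classes of networks and for all vertex-transitive graphs. In each case a fixed linear coupling is optimal among deterministic protocols. On the directed class, it is the original multi-step coupling.

The lower bound uses time-varying node dynamics, a large state dimension, and one evaluation of $f_i$ per update. We do not determine the minimax error when the dimension is fixed, or when the dynamics are known to be time-invariant.

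## Appendix A. Proof of Lemma 1

Put $a=\|\bar e\|$, $d=\|\tilde e\|_q$, $B=\Lambda+r$, and $\tau=\Lambda/B\in(0,1)$. Then $B(1-\tau)=r$ and $B(1-r\tau)=L^2$. We compare all agents with the intermediate point $s+\tau\bar e$:
$$\bar z=\big[f_s(t,s+\tau\bar e)-f_s(t,s)\big]+\sum_iq_i\big[f_i(t,s+e_i)-f_i(t,s+\tau\bar e)\big].$$
By Assumptions 1 and 2 and the Cauchy–Schwarz inequality,
$$\|\bar z\|\le r\tau a+L\sqrt{(1-\tau)^2a^2+d^2}.$$
Now (3) with $\vartheta=r\tau$ gives
$$\|\bar z\|^2\le r\tau a^2+B(1-\tau)^2a^2+Bd^2=ra^2+Bd^2=r(a^2+d^2)+\Lambda d^2.\qquad\blacksquare$$

## Appendix B. Proof of Theorem 1

We may assume $\beta>0$, since the case $\beta=0$ follows by letting $\beta\downarrow0$. Let $e=x-\mathbf 1\otimes s$ and $z_i[t]=f_i(t,x_i[t])-f_i(t,s[t])$. Then $e[t+1]=P(z[t]+\delta[t])$ and $\bar\delta[t]=0$. Therefore
$$\bar e[t+1]=\bar z[t],\qquad\|\tilde e[t+1]\|_q\le\beta\big(\|\tilde z[t]\|_q+\|\delta[t]\|_q\big).$$
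By (3) with $\vartheta=\beta\Lambda$,
$$\|\tilde e[t+1]\|_q^2\le\kappa\|\tilde z[t]\|_q^2+\rho_t,\qquad\text{where }\kappa=\frac\beta\Lambda<1,\quad\rho_t=\frac{\beta^2\|\delta[t]\|_q^2}{1-\beta\Lambda}.$$

Consider the two quadratic functions
$$X_t=\|e[t]\|_q^2,\qquad Y_t=\beta\|\bar e[t]\|^2+\Lambda\|\tilde e[t]\|_q^2=\beta X_t+(\Lambda-\beta)\|\tilde e[t]\|_q^2.$$
Assumption 1 gives $\|z[t]\|_q^2\le L^2X_t$, and so
$$Y_{t+1}\le\beta\|z[t]\|_q^2+\Lambda\rho_t\le\beta L^2X_t+\Lambda\rho_t.$$
Next, we use Lemma 1 and the identity $(1-\kappa)r+\kappa L^2=r+\beta(1-r)$:
$$\begin{aligned}X_{t+1}&\le(1-\kappa)\|\bar z[t]\|^2+\kappa\|z[t]\|_q^2+\rho_t\\ &\le\big(r+\beta(1-r)\big)X_t+(\Lambda-\beta)\|\tilde e[t]\|_q^2+\rho_t\\ &=r(1-\beta)X_t+Y_t+\rho_t.\end{aligned}$$
Together these yield
$$X_{t+2}\le r(1-\beta)X_{t+1}+\beta L^2X_t+\rho_{t+1}+\Lambda\rho_t .$$
The coefficients of $X_{t+1}$ and $X_t$ are nonnegative, and their sum is $1-(1-r)(1-\beta\Lambda)<1$. Hence $X_t$ is bounded, and
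$$\limsup_{t\to\infty}X_t\le\frac{(1+\Lambda)\beta^2h^2}{(1-r)(1-\beta\Lambda)^2}.$$
This equals $E(\beta)^2$, because $\Gamma^2=(1+\Lambda)/(1-r)$. $\blacksquare$

## Appendix C. Proof of Theorem 2

Regard $v_i$ and $g_i$ as vectors in $\mathbb R^{m+1}$, and let $u$ be a unit vector orthogonal to all of them. The matrices $V_i=[u\ \ v_i]$ and $G_i=[u\ \ g_i]$ have orthonormal columns. With $D$ from (5), blindness gives
$$G_i^\top V_j=D\qquad\text{for }j\in\mathcal B_i.\tag{8}$$
We first show that, in one period, any protocol can be made to act like $D$.

**Lemma C.1.** *For each $\eta\in(0,1)$ there is $n$ with the following property. Let $z\in\mathbb R^2\setminus\{0\}$ and $c=Dz$, and let $\psi_i:(\mathbb R^n)^{\mathcal B_i}\to\mathbb R^n$ be Borel maps. Then there are $s\in\mathbb R^n$ and $U\in\mathbb R^{n\times(m+1)}$, with $\|s\|\le80\|c\|/\eta$ and $\|U\|\le1+\eta$, such that the errors*
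$$e_i=\psi_i\big((s+UV_jz)_{j\in\mathcal B_i}\big)-s$$
*satisfy $\|G_i^\top U^\top e_i-c\|\le\eta\|e_i\|$ for all $i$.*

*Proof.* After rescaling the maps $\psi_i$, we may assume $\|c\|=1$. Put $\zeta=\eta/40$ and $R=1/\zeta$. Draw all entries of $U$ and $s$ independently, as centered Gaussians with variances $1/n$ and $R^2/n$, respectively.

Fix $i$, and set
$$Z=UG_i,\qquad U_\perp=U(I-G_iG_i^\top),\qquad o=s+Zc.$$
By (8), $s+UV_jz=o+U_\perp V_jz$ for $j\in\mathcal B_i$. Hence $e_i=\xi+Zc$, where $\xi$ is a Borel function of $(o,U_\perp)$.

The matrix $Z'=Z-oc^\top/(R^2+1)$ is uncorrelated with $o$ and with $U_\perp$. All three are jointly Gaussian, so $Z'$ is independent of $(o,U_\perp)$. Its rows are independent and centered, with covariance at most $I_2/n$. Conditionally on $(o,U_\perp)$, the mean of $\|Z'^\top\xi\|^2$ is thus at most $2\|\xi\|^2/n$. By Markov's inequality,
$$\|Z'^\top\xi\|\le\zeta\|\xi\|\tag{9}$$
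fails with probability at most $2/(n\zeta^2)$.

By the law of large numbers, $\|U^\top U-I\|\le\zeta$ and $\|s\|\le2R$ with probability tending to one as $n\to\infty$. So, for some $n$ independent of $z$ and the $\psi_i$, there is an outcome in which these two bounds hold and (9) holds for every $i$.

For this outcome, $\|Z\|\le2$ and $\|o\|\le3R$. Thus
$$\|Z^\top\xi\|\le\|Z'^\top\xi\|+\frac{\|o\|\,\|\xi\|}{R^2+1}\le4\zeta\|\xi\|.$$
Since $\|\xi\|\le\|e_i\|+2$, it follows that
$$\|Z^\top e_i-c\|\le\|Z^\top\xi\|+\|Z^\top Z-I\|\le4\zeta\|e_i\|+9\zeta.$$
In particular $1\le(2+4\zeta)\|e_i\|+9\zeta$, which gives $\|e_i\|\ge1/4$. Therefore $\|Z^\top e_i-c\|\le40\zeta\|e_i\|=\eta\|e_i\|$. $\blacksquare$

**Choice of parameters.** For $\theta\in(0,1)$ and $\lambda>0$, put
$$\Delta(\theta)=1-\theta r(1-\beta)-\theta^2\beta L^2,\qquad c=\lambda\begin{bmatrix}\theta b\\1-\theta r\end{bmatrix},\qquad z=D^{-1}c,\qquad h_0=\frac{\lambda\Delta(\theta)}{\beta}.$$
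Direct substitution shows that
$$z=\theta Ac+(0,h_0)^\top.\tag{10}$$
The function $\Delta$ decreases strictly from $\Delta(0)=1$ to $\Delta(1)=(1-r)(1-\beta\Lambda)$. There are two cases.

- If $\beta\Lambda\le1$, take $\lambda=\theta\beta h/\Delta(\theta)$, so that $h_0=\theta h$. Since $b^2+(1-r)^2=L^2-2r+1$, we have $\|c\|\to E(\beta)$ as $\theta\uparrow1$. Fix $\theta$ with $\|c\|>\epsilon$.
- If $\beta\Lambda>1$, let $\theta\in(0,1)$ be the root of $\Delta$, so that $h_0=0$. Fix $\lambda$ with $\|c\|\ge3\epsilon$.

Now choose $\eta\in(0,1)$ so small that
$$\theta(1+\eta)(1+2\eta)\le1,\qquad\theta(1+\eta)\big((1+\eta)r+\eta L\big)\le r,\qquad\|c\|\ge(1+2\eta)\epsilon.\tag{11}$$
Take $n$ from Lemma C.1. In the second case, $\eta$ and $n$ need not depend on $\epsilon$.

**The trajectory.** We construct the signals first and the node dynamics afterwards. Let $t\ge1$, and suppose that $x[0],y[1],\dots,y[t-1]$ are fixed. Apply Lemma C.1 to the maps $\psi_{i,t}$ with this past, and call the result $(s[t],U_t)$. Set
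$$y_j[t]=s[t]+U_tV_jz,$$
and let $x[t]$ be the output of the protocol. The errors $e_i[t]=x_i[t]-s[t]$ satisfy $\|c\|\le(1+2\eta)\|e_i[t]\|$. By (11),
$$\|e_i[t]\|\ge\epsilon\qquad\text{for all }i\text{ and all }t\ge1.\tag{12}$$

**The node dynamics.** Define
$$C_i[t]=G_i^\top U_t^\top+\frac{\big(c-G_i^\top U_t^\top e_i[t]\big)e_i[t]^\top}{\|e_i[t]\|^2}.$$
Then $C_i[t]e_i[t]=c$, and the second term has norm at most $\eta$. Let $f_i(0,\cdot)\equiv y_i[1]$, and for $t\ge1$ let
$$f_i(t,x)=s[t+1]+h_0U_{t+1}v_i+\theta\,U_{t+1}V_iA\,C_i[t]\,(x-s[t]).$$
By (10), $f_i(t,x_i[t])=s[t+1]+U_{t+1}V_iz=y_i[t+1]$. So the constructed signals are the solution of (4). It remains to check the assumptions.

For Assumption 1, the Lipschitz constant of $f_i(t,\cdot)$ is at most $\theta(1+\eta)L(1+2\eta)\le L$. Also, $f_i(t,0)$ is bounded because $s[t]$ and $U_t$ are.

For Assumption 2, the zero means of $v_i$ and $g_i$ give
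$$\sum_iq_iV_iAG_i^\top=r\,uu^\top-r\sum_iq_iv_ig_i^\top.$$
The two terms act on orthogonal subspaces, and each has norm at most $r$. Hence the Jacobian of $f_s(t,\cdot)$ has norm at most $\theta(1+\eta)\big((1+\eta)r+\eta L\big)\le r$.

For Assumption 3, note that $f_s(t,s[t])=s[t+1]$ for $t\ge1$. So the constructed $s$ solves (2) from time 1 on, and every solution of (2) converges to it. Its mismatch is $\delta_i[t]=h_0U_{t+1}v_i$. This has norm at most $(1+\eta)\theta h\le h$ in the first case, and is zero in the second.

The theorem now follows from (12). $\blacksquare$

## Appendix D. Proof of Lemma 2

Let $J=\mathbf 1\mathbf 1^\top/N$, $\Pi=I-J$, and $\phi(P)=\mathbf 1^\top P\mathbf 1/N$. Given a local $P$, let $P'$ be the average of its conjugates under the automorphisms of the graph. Then $P'$ is local and $\|\Pi P'\Pi\|\le\|\Pi P\Pi\|$. By transitivity, all row and column sums of $P'$ equal $\phi(P)$. If $\phi(P)\ne0$, the matrix $P'/\phi(P)$ is feasible in the definition of $\beta^\star$. Consequently,
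$$\beta^\star|\phi(P)|\le\|\Pi P\Pi\|\qquad\text{for every local }P.$$

By the Hahn–Banach theorem, there is a matrix $Z$ with $\|Z\|_*\le1$ such that $\operatorname{tr}(Z^\top\Pi P\Pi)=\beta^\star\phi(P)$ for all local $P$. Replace $Z$ by $\Pi Z\Pi$, and then average it over the automorphisms. The resulting $Z$ is invariant and satisfies
$$\|Z\|_*\le1,\qquad Z\mathbf 1=Z^\top\mathbf 1=0,\qquad Z_{ij}=\beta^\star/N\quad\text{for }j\in\mathcal B_i.$$
For a minimizer $P^\star$, we have $\beta^\star=\operatorname{tr}\big(Z^\top(P^\star-J)\big)\le\|Z\|_*\beta^\star$. Hence $\|Z\|_*=1$.

Let $Z=O_1\Sigma O_2^\top$ be a reduced singular value decomposition. Let $g_i^\top$ and $v_j^\top$ be the rows of $\sqrt N\,O_1\Sigma^{1/2}$ and $\sqrt N\,O_2\Sigma^{1/2}$, respectively. Both families sum to zero, and $g_i^\top v_j=NZ_{ij}=\beta^\star$ for $j\in\mathcal B_i$. The matrix $(ZZ^\top)^{1/2}$ is invariant and has trace one, so its diagonal entries equal $1/N$. Thus $\|g_i\|=1$. The same argument with $Z^\top Z$ gives $\|v_j\|=1$. $\blacksquare$

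## Appendix E. Proof of Lemma 3

Write $\sigma$ for $\sigma_0$. Define $\mu_0<\dots<\mu_{K-1}$ by
$$\frac{\mu_k}{1-\mu_k}=\sigma^{K-1-2k},$$
and let $\pi$ be the distribution on $\{0,\dots,K\}$ with $\pi_0+\dots+\pi_k=\mu_k$. Then $\pi_0=\pi_K=\mu_0$, which is the required end mass.

Let $\iota_k$ be the indicator vector of $\{0,\dots,k\}$, and put $\gamma_k=\sigma^2+(1-\sigma^2)\mu_k$. For $k\le K-2$, one checks that $\gamma_k=\mu_k/\mu_{k+1}$. Define $M$ by $M\mathbf 1=\mathbf 1$ and
$$M\iota_k=\gamma_k\,\iota_{k+1}\quad(k\le K-2),\qquad M\iota_{K-1}=\sigma^2\iota_{K-1}+(1-\sigma^2)\mu_{K-1}\mathbf 1.$$
These formulas prescribe the partial sums of each row. The sums lie in $[0,1]$ and are nondecreasing in $k$, because $\gamma_k$ is increasing. In row $l$ they vanish for $k<l-1$. Moreover, $\pi^\top M\iota_k=\mu_k$ for every $k$. So $M$ is a chain with stationary vector $\pi$.

The vectors $\varphi_k=(\iota_k-\mu_k\mathbf 1)/\sqrt{\mu_k(1-\mu_k)}$, $0\le k\le K-1$, form a basis of the mean-zero subspace. They satisfy
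$$\langle\varphi_k,\varphi_l\rangle_\pi=\sigma^{|k-l|},\qquad M\varphi_k=\sigma\varphi_{k+1}\quad(k\le K-2),\qquad M\varphi_{K-1}=\sigma^2\varphi_{K-1}.$$
Enlarge the space by an orthogonal unit vector $\varphi_\perp$, and put $\varphi_K=\sigma\varphi_{K-1}+\sqrt{1-\sigma^2}\,\varphi_\perp$. The formula for the inner products then extends to $0\le k,l\le K$, so the shift $\varphi_k\mapsto\varphi_{k+1}$ is an isometry. On the mean-zero subspace, $M$ equals $\sigma$ times this isometry followed by an orthogonal projection. Hence $\sigma(M)\le\sigma$. $\blacksquare$

## Appendix F. Proof of Lemma 4

Let $m$ tend to infinity along integers for which $\nu m$ is an integer. All $o(1)$ terms below are uniform over states.

**Step 1: typical words.** On the set of words $\omega\in\{0,\dots,K\}^m$, consider $Q=M^{\otimes m}$, with stationary vector $\bar\pi=\pi^{\otimes m}$. The constants and the mean-zero subspace are orthogonal and $M$-invariant, so $\sigma(Q)\le\sigma_0$.

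Let $\tau(\omega)$ be the vector of letter frequencies, and let $\|\tau\|_\diamond^2=\sum_k\tau_k^2/\pi_k$. This is the dual norm of $\|\cdot\|_\pi$. Hence, for every probability vector $\tau$,
$$\|M^\top\tau-\pi\|_\diamond\le\sigma_0\|\tau-\pi\|_\diamond.\tag{13}$$
Define
$$S=\{\omega:\|\tau(\omega)-\pi\|_\diamond\le\mu-\nu\}.$$
Each word in $S$ has at least $\nu m$ letters equal to $0$ and at least $\nu m$ letters equal to $K$.

If $\omega'$ is drawn from $Q(\omega,\cdot)$, its letters are independent. So $\tau(\omega')$ has mean $M^\top\tau(\omega)$, and its mean squared $\diamond$-deviation is at most $1/(m\pi_{\min})$. By (13), leaving $S$ requires a deviation of at least $(1-\sigma_0)(\mu-\nu)$. Chebyshev's inequality now gives a constant $c_0$, independent of $m$, with
$$Q(\omega,S)\ge1-c_0/m\qquad\text{for all }\omega\in S.$$
Similarly, $\bar\pi(S)\to1$. The same statements hold for the time reversal $Q^*(\omega,\omega')=\bar\pi(\omega')Q(\omega',\omega)/\bar\pi(\omega)$. Indeed, $Q^*$ is the tensor power of the adjoint of $M$, which is row-stochastic with the same $\pi$ and the same singular values.

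**Step 2: restriction to $S$.** The principal submatrix $Q_S$ has spectral radius $\lambda\in[1-c_0/m,1]$. Let $\alpha\ge0$ be a corresponding right eigenvector. By averaging and scaling, we may take it invariant under permutations of the $m$ positions, with maximum entry 1.

Put $\ell=\lceil\sqrt m\,\rceil$. By (13), each row of $Q^\ell$ is within $m\sigma_0^\ell/\sqrt{\pi_{\min}}=o(1)$ of $\bar\pi$ in the 1-norm. Passing from $Q^\ell$ to $Q_S^\ell$ removes mass at most $c_0\ell/m=o(1)$ from each row indexed by $S$. Therefore
$$\lambda^\ell\alpha(\omega)=\sum_{\omega'\in S}\bar\pi(\omega')\alpha(\omega')+o(1).$$
Since $\lambda^\ell\to1$ and $\max\alpha=1$, we get $\alpha=1+o(1)$. The matrix $Q_S^*$ is similar to $Q_S^\top$. So it likewise has a permutation-invariant eigenvector $\alpha^*=1+o(1)$ for the same $\lambda$. In the reversible case we take $\alpha^*=\alpha$.

On $S$, define the Doob transform
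$$W_0(\omega,\omega')=\frac{Q(\omega,\omega')\,\alpha(\omega')}{\lambda\,\alpha(\omega)},\qquad q_0\propto\bar\pi\,\alpha\,\alpha^*.$$
Then $W_0$ is row-stochastic with stationary vector $q_0$, and it is reversible if $M$ is. Entrywise, $W_0=(1+o(1))Q_S$ and $q_0=(1+o(1))\bar\pi$.

Let $\hat W_0$ and $\hat Q$ denote $W_0$ and $Q$ conjugated by the diagonal matrices of $\sqrt{q_0}$ and $\sqrt{\bar\pi}$, respectively. The matrix $\hat Q_S$ is nonnegative with norm at most one, and $\hat W_0=(1+o(1))\hat Q_S$ entrywise. Hence $\|\hat W_0-\hat Q_S\|=o(1)$. It follows that $\hat W_0-\sqrt{q_0}\sqrt{q_0}^{\top}$ is within $o(1)$ of a principal submatrix of $\hat Q-\sqrt{\bar\pi}\sqrt{\bar\pi}^{\top}$. This proves
$$\sigma(W_0)\le\sigma_0+o(1).$$
If $M$ is reversible with nonnegative eigenvalues, then $\hat Q_S$ is positive semidefinite, and the eigenvalues of $W_0$ are at least $-o(1)$.

Fix $m$ so that these errors are below $\eta/2$. Mix $W_0$ with a small multiple of the identity to make its diagonal positive.

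The matrix $\operatorname{diag}(q_0)W_0$ satisfies a system of linear equations with rational coefficients. These express total mass one, equality of each row sum with the corresponding column sum, the zero pattern, permutation invariance, and symmetry in the reversible case. Rational solutions of such a system are dense in its real solutions. After a small perturbation, we may thus assume that $q_0$ is rational, while both spectral errors stay below $\eta$.

**Step 3: the agents.** For $\omega\in S$, call $(\mathcal X,\mathcal Y)$ *admissible* if $\mathcal X$ is a set of $\nu m$ positions where $\omega$ equals $0$, and $\mathcal Y$ is a set of $\nu m$ positions where $\omega$ equals $K$. Choose $N$ so that every $Nq_0(\omega)$ is an integer multiple of the number of admissible pairs for $\omega$. Create $Nq_0(\omega)$ agents with word $\omega$, divided equally among these pairs. Agent $i$ then carries a label $(\omega_i,\mathcal X_i,\mathcal Y_i)$. Set
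$$w_{ij}=\frac{W_0(\omega_i,\omega_j)}{Nq_0(\omega_j)}.$$

The matrix $W$ is doubly stochastic with positive diagonal, and it is symmetric in the reversible case. It acts as $W_0$ on vectors that depend only on the word, and it annihilates their orthogonal complement. So it has the claimed spectral bounds. In particular $\sigma(W)<1$, and $W$ is a network.

**Step 4: blindness.** If $w_{ij}>0$, each letter of $\omega_j$ is at least the corresponding letter of $\omega_i$ minus one. In $K-1$ steps, a letter $K$ therefore cannot become $0$. Thus $\mathcal Y_i\cap\mathcal X_j=\emptyset$ for $j\in\mathcal B_i$. Using indicator vectors in $\mathbb R^m$, put
$$v_j=\frac{\mathbf 1_{\mathcal X_j}-\nu\mathbf 1}{\sqrt{m\nu(1-\nu)}},\qquad g_i=\frac{\nu\mathbf 1-\mathbf 1_{\mathcal Y_i}}{\sqrt{m\nu(1-\nu)}}.$$
These are unit vectors, and $g_i^\top v_j=\nu/(1-\nu)$ for $j\in\mathcal B_i$. The sums $\sum_jv_j$ and $\sum_ig_i$ are orthogonal to $\mathbf 1$ and invariant under permutations of the positions. Hence both vanish. $\blacksquare$

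## Appendix G. Proof of Lemma 5

Take the points $1=\xi_0>\xi_1>\dots>\xi_K=0$, where
$$\xi_j=\frac{\sigma_0}{2}\Big(1+\cos\frac{(j-1)\pi}{K-1}\Big),\qquad j=1,\dots,K.$$
Give them probability weights $a_j$ proportional to $1/\prod_{l\ne j}|\xi_j-\xi_l|$. A divided difference of order $K$ vanishes on polynomials of lower degree, so
$$\sum_{j=0}^K(-1)^ja_j\,\phi(\xi_j)=0\qquad\text{whenever }\deg\phi\le K-1.\tag{14}$$
The polynomial $\phi(\xi)=T_{K-1}(2\xi/\sigma_0-1)$ has $\phi(\xi_j)=(-1)^{j-1}$ for $j\ge1$. Inserting it in (14) gives
$$\frac{a_0}{1-a_0}=\frac1{T_{K-1}(2/\sigma_0-1)}.$$

Let $\phi_0=1,\phi_1,\dots,\phi_K$ be the orthonormal polynomials for these weights, with positive leading coefficients. By (14), the unit vector $((-1)^j)_j$ is orthogonal to $\phi_0,\dots,\phi_{K-1}$. Hence $\phi_K(1)^2=1$.

The Jacobi matrix
$$\hat M_{kl}=\sum_ja_j\,\xi_j\,\phi_k(\xi_j)\phi_l(\xi_j)$$
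is symmetric and tridiagonal. Its diagonal is nonnegative, and the entries next to the diagonal are positive. Its eigenvalues are the $\xi_j$, with unit eigenvectors $(\sqrt{a_j}\,\phi_k(\xi_j))_k$. By the Perron–Frobenius theorem, $\phi_k(1)>0$ for all $k$. Therefore
$$M_{kl}=\hat M_{kl}\,\frac{\phi_l(1)}{\phi_k(1)},\qquad\pi_k=a_0\,\phi_k(1)^2$$
define a reversible tridiagonal stochastic matrix and its stationary vector. The eigenvalues of $M$ are $\xi_0,\dots,\xi_K$, so they are nonnegative and $\sigma(M)=\sigma_0$. Finally, $\pi_0=\pi_K=a_0$, which is the required end mass. $\blacksquare$
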